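# Trusting in a crowd: How much harm watching others can do

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meylahn, den Boer and Mandjes introduced a model in which myopic Bayesian agents with a common Beta prior decide, round by round, whether to go on trusting an institution. Their simulations for two agents indicated that communication always lowers the probability of abandoning a trustworthy institution, and they asked whether this remains true in larger groups. We show that it does not, and determine how large the harm can be.

Let $k$ measure the optimism of the prior. For a fully connected group of $e^{\kappa k}$ agents who see only each other's actions, we find the exponential decay rate of the quitting probability as $k\to\infty$, for every $\kappa$ except one critical value. If the trustworthiness is above the break-even level and sufficiently close to it, then for an interval of $\kappa$ a group member is exponentially more likely to quit than a lone agent.

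The harm obeys a square-root law. On every transitive network, of any size, the quitting probability is at most $e^4p_1^{k/(2k+2)}$, where $p_1$ is that of a lone agent. The limiting exponent $1/2$ cannot be improved. Without transitivity the law fails: for large $k$ there are directed networks and strongly concentrated priors for which an institution that never abuses trust is certain to lose almost all of its trusters.

**Keywords.** trust, social learning, one-armed bandit, large deviations, log-concavity

## 1 Introduction

People who rely on a bank, a platform or a health service know how they have been treated themselves. About other clients they usually know only who has left. In a large population somebody will have a run of bad luck and leave, even if the institution deserves trust. A rational observer allows for this, and also counts the many who stayed. Does watching the crowd then protect her from giving up by mistake?

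Meylahn, den Boer and Mandjes [10] built a model in which this question is precise. An institution honours trust with an unknown probability, and each agent quits for good as soon as her expected payoff turns negative. They analysed the lone agent with random walk methods. They then simulated pairs of agents who either share their experiences (observable rewards, OR) or see only each other's behaviour (observable actions, OA). They concluded that communication always helps, and asked whether the benefit survives with more than two agents. The obstacle is that in the OA model each agent has to interpret decisions which were themselves responses to hers. We answer the question while keeping the Bayesian inference exact.

### 1.1 Related literature

Two lines of research bear on the problem.

#### 1.1.1 Learning from exits

Rosenberg, Solan and Vieille [12] prove that equilibria are in cut-off strategies in a two-player bandit game with private payoffs and public, irreversible exit. Murto and Välimäki [11] show that in a large exit game information is released in waves.

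For agents who accumulate evidence up to a threshold, Karamched *et al.* [6] describe how the first decision in a large clique draws in those whose private evidence leans the same way. Bate, Pilgrim and Mann [3] find by simulation that such groups are more accurate than individuals, with a finite best size. Kilpatrick [7] studies escape from a threat, where attending to the neighbours who have not fled keeps false alarms down.

#### 1.1.2 Social network learning

Bala and Goyal [1] and Banihashem *et al.* [2] study when myopic agents who see outcomes settle on an inferior action. Harel *et al.* [4] bound the speed of learning from actions when signals keep arriving whatever the agents do.

On general networks Bayesian inference is much less regular. Hązła *et al.* [5] encode hard computational problems in it. Sugano [13] constructs a network of one-shot decisions in which unanimous approval is evidence of low quality.

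#### 1.1.3 Relevance and perspective

The models of §1.1.1 have two states of the world, and with two states the effect we find cannot occur. A myopic agent then quits only when her likelihood ratio falls below a fixed level. That level bounds her probability of quitting in the good state, whatever she observes, and a lone agent attains the bound up to an overshoot factor.

In [10] the trustworthiness ranges over an interval. Quitting is then governed by the shape of the likelihood near the break-even value, whereas the probability of quitting is computed at the true value. The relation between the two depends on how the evidence was gathered.

### 1.2 Contribution

We prove three main results for the OA model with a trustworthy institution.

- On every transitive network the quitting probability is at most roughly the square root of that of a lone agent (Theorem 4). The bound is non-asymptotic and does not involve the number of agents.
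- On the complete network, in the limit of optimistic priors, we find the exponential rate of the quitting probability for every growth rate of the group except one (Theorem 7). Near the break-even level, groups of intermediate size do exponential harm. This also shows that the square root is sharp (Corollary 8).
- On suitable directed networks, with optimistic and strongly concentrated priors, even a flawless institution is abandoned by almost everyone (Theorem 10).

We also give parameters for which communication hurts already with two agents (Example 2). The main tool is a concavity property of the likelihood of every history of exits on a transitive network, which makes it unnecessary to compute the agents' cut-offs.

### 1.3 Organisation of paper

The model is set out in §2 and the lone agent is treated in §3. Our results are stated in §4 and discussed in §5. Proofs are in Appendix A.

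## 2 Model

There are $N$ agents. The outcomes $X_{i,t}$, for $i\le N$ and $t\ge1$, are independent Bernoulli variables whose mean $\vartheta$ is the *trustworthiness*. An agent who places trust in round $t$ gains $r$ if $X_{i,t}=1$ (a success) and loses $c$ otherwise (an abuse). All agents have the prior $\mathrm{Beta}(\alpha,\beta)$, and $c,r,\alpha,\beta$ are positive integers.

A commonly known directed network specifies who observes whom. At the end of round $t$ an active agent knows her own first $t$ outcomes. She also knows in which of the rounds $1,\dots,t$ each agent she observes placed trust. She quits permanently if her posterior mean is below
$$\theta_c:=c/(c+r),$$
and we then write $\tau_i=t$. Observers can first use this decision at the end of round $t+1$. For two agents who observe each other, this is the OA model of [10].

Put
$$\rho:=r/c,\qquad k:=\rho\alpha-\beta,\qquad K:=\lfloor k\rfloor+1 .$$
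We assume $k\ge0$, so that trust is placed initially, and call $k$ the *optimism*. The absorbing barrier of [10] is $u_{\rm crit}=ck+1$.

### 2.1 Quantities of interest

We write $\mathbb P_\theta$ for the law of the outcomes under trustworthiness $\theta$, and $\mathbb P_c$ when $\theta=\theta_c$. Our main object is the quitting probability $\mathbb P_\vartheta(\tau_i<\infty)$ for $\vartheta>\theta_c$. On the complete network of $N$ agents we denote it by $p_N$.

Let $\mathrm{KL}(x\|y)$ be the relative entropy of Bernoulli laws. For $\vartheta\in(\theta_c,1)$ define
$$\Delta:=\log\frac{1-\theta_c}{1-\vartheta},\qquad D:=\mathrm{KL}(\theta_c\|\vartheta),$$
and let $\gamma$ be the positive root of
$$(1-\vartheta)e^{\gamma}+\vartheta e^{-\rho\gamma}=1. \tag{1}$$

## 3 Trusting alone

Let $S_{i,t}$ and $F_{i,t}$ count the successes and abuses among $X_{i,1},\dots,X_{i,t}$, and set
$$Z_{i,t}:=F_{i,t}-\rho S_{i,t}=t-S_{i,t}/\theta_c .$$
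We drop the index $i$ where possible. As shown in [10], a lone agent quits when this walk first exceeds $k$, which takes at least $K$ rounds.

**Lemma 1 (Benchmarks).** *Let $\vartheta\in(\theta_c,1)$. Then*
$$e^{-\gamma(k+1)}\le p_1\le e^{-\gamma k}.$$
*Moreover $\gamma\le2\Delta$, and $\gamma/\Delta\to2$ as $\vartheta\downarrow\theta_c$. If any number of agents share all their rewards, their quitting probability is at most $p_1$.*

So sharing all experiences never raises the quitting probability.

## 4 Trusting together

### 4.1 A limit to the harm

Call a network *transitive* if, whenever $i$ observes $j$ and $j$ observes $l\ne i$, agent $i$ also observes $l$. The complete network is transitive. So is a network in which an audience watches outlets who watch nobody.

Call a positive function of $\theta\in(0,1)$ *regular* if its logarithm is concave as a function of
$$\lambda:=-\log(1-\theta).$$
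Products of regular functions are regular. So are $\theta^x$ for $x\ge0$ and $(1-\theta)^x$ for all real $x$.

**Lemma 2 (Shape of the likelihood).** *On a transitive network, the likelihood of any possible information of an active agent $i$ after round $t$ is*
$$\theta^{S_{i,t}}(1-\theta)^{F_{i,t}}\prod_j\mathbb P_\theta(A_j).$$
*The product is over the agents she observes, and $A_j$ is the set of outcome sequences of $j$ consistent with the observed decisions. Each factor is regular.*

**Lemma 3 (Evidence needed to quit).** *Suppose an agent quits with likelihood $L(\theta)=\theta^SG(\theta)$, where $S\ge0$ and $G$ is regular. Then for $\vartheta\in(\theta_c,1)$,*
$$L(\vartheta)\le e^4\,e^{-k\Delta-DS/\theta_c}\,L(\theta_c).$$

Summing over the histories in which an agent quits gives the first main result.

**Theorem 4 (Square-root law).** *On every finite transitive network, for every agent $i$ and every $\vartheta\in(\theta_c,1)$,*
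$$\mathbb P_\vartheta(\tau_i<\infty)\le e^4\Big(\frac{1-\vartheta}{1-\theta_c}\Big)^{k}\le e^4\,p_1^{\,k/(2k+2)} .$$

### 4.2 The complete network

Let $\sigma_j$ be the round in which agent $j$ would quit if she saw nobody else quit. The $\sigma_j$ are independent and identically distributed, with a law that depends on $N$. The first exit takes place at $T:=\min_j\sigma_j$. Put $Q_t(\theta):=\mathbb P_\theta(\sigma>t)$.

**Lemma 5 (The first exit).** *On the complete network the following hold.*

*(a) If $\sigma=t$, then $Z_t>k$.*

*(b) List the possible finite values of $\sigma$ as $t_0<t_1<\cdots$. Then $t_0=K$, and $\sigma=t_x$ implies $S_{t_x}=x$. In particular, $\mathbb P_\theta(\sigma=t_x)$ is a constant multiple of $\theta^x(1-\theta)^{t_x-x}$.*

*(c) For $x\ge1$ and all $\theta$, we have $\mathbb P_\theta(\sigma_1=T=t_x)\le t_x/N$.*

Now fix $c$, $r$ and $\vartheta$, and consider any sequence of triples $(\alpha,\beta,N)$ with
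$$k\to\infty,\qquad \frac{\log N}{k}\to\kappa\in[0,\infty]. \tag{2}$$
Nothing else is assumed about the prior. In particular, for $\vartheta>\theta_c$ its mean may converge to the true value.

For $s\ge1$ define
$$I_\theta(s):=s\,\mathrm{KL}\big(\theta_c(1-1/s)\,\big\|\,\theta\big),\qquad I:=I_{\theta_c}.$$
This is the large deviations cost, per unit of $k$, for the walk to be at level $k$ at time $sk$. By strict convexity of relative entropy, $I$ decreases strictly from
$$\kappa_c:=-\log(1-\theta_c)$$
to $0$. For $\kappa\le\kappa_c$, let $s_\kappa$ solve $I(s_\kappa)=\kappa$, with $s_0=\infty$. Expanding the logarithms gives
$$I_\vartheta(s)=I(s)+\Delta+(s-1)D. \tag{3}$$

Before time $s_\kappa k$ even a break-even institution would probably have lost nobody. The next lemma says that silence therefore carries almost no weight in this period.

**Lemma 6 (Early silence is weak).** *Assume (2) with $\kappa<\kappa_c$. Fix $s\in(1,s_\kappa)$ and put $n=\lfloor sk\rfloor$. Then $N(1-Q_n(\theta))\to0$ for $\theta\ge\theta_c$. Moreover, for large $k$ an agent quits whenever her likelihood is proportional to*
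$$\theta^S(1-\theta)^FQ_m(\theta)^{N'}\quad\text{with}\quad m\le n,\quad N'\le N,\quad F-\rho S\ge k+2 .$$

An agent can quit as one of the first, or she can follow somebody else. The corresponding rates are
$$R_1(\kappa):=\min_{s\ge1}\big\{\max(I(s),\kappa)+\Delta+(s-1)D\big\},$$
$$R_2(\kappa):=\min_{s\ge1}\big\{(I(s)-\kappa)^++\Delta+(2s-1)D\big\}.$$

**Theorem 7 (Quitting probability in a crowd).** *Let $\vartheta\in(\theta_c,1)$ and assume (2).*

*(a) If $\kappa<\kappa_c$, then*
$$-\frac1k\log p_N\to R(\kappa):=\min\{R_1(\kappa),R_2(\kappa)\}.$$

*(b) If $\kappa=\kappa_c$, then $\liminf\,(-k^{-1}\log p_N)\ge R(\kappa_c)$.*

*(c) If $\kappa>\kappa_c$, then $p_N=(1+o(1))(1-\vartheta)^K$.*

The rate $R_1$ is nondecreasing, and $R_1(0)=\gamma$ is the rate of the lone agent. The rate $R_2$ is nonincreasing and tends to $\Delta+D$ as $\kappa\uparrow\kappa_c$. Hence, whenever $\Delta+D<\gamma$, the ratio $p_N/p_1$ grows exponentially for all $\kappa$ in an open interval ending at $\kappa_c$.

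Beyond $\kappa_c$ the rate is $-\log(1-\vartheta)$, which exceeds $\gamma$ by (1). Such groups are exponentially safer than a lone agent.

**Corollary 8 (The worst group size).** *Fix $c$, $r$ and $\vartheta\in(\theta_c,1)$. As $k\to\infty$,*
$$\frac{\log\sup_Np_N}{\log p_1}\to\min\Big\{1,\frac{\Delta+D}{\gamma}\Big\}.$$
*The right-hand side tends to $1/2$ as $\vartheta\downarrow\theta_c$. Thus, for any $c$, $r$ and $\eta>1/2$, there is a $\vartheta>\theta_c$ for which $p_N/p_1^{\eta}$ is unbounded over priors and group sizes.*

**Example 1 (Equal stakes).** For $c=r$, the condition $\Delta+D<\gamma$ reads $16\vartheta^3(1-\vartheta)>1$. It holds for all $\vartheta\in(0.5,0.919)$. At $\vartheta=0.6$ we have $\gamma\approx0.405$, $\Delta\approx0.223$ and $D\approx0.020$. The crowd then does exponential harm for $0.085<\kappa<\log2$, and the limit in Corollary 8 is about $0.60$. ♣

When the institution is untrustworthy, a crowd shortens the relationship.

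**Proposition 9 (Time to quit).** *Let $\vartheta\in(0,\theta_c)$ and assume (2) with $\kappa<\kappa_c$. On the complete network,*
$$\tau_1/k\to\min\{s\ge1:I_\vartheta(s)\le\kappa\}\quad\text{in probability.}$$

For $\kappa=0$ the limit is the lone agent's value $\theta_c/(\theta_c-\vartheta)$. For $\kappa>0$ it is smaller.

### 4.3 Two agents

The simulations in [10] cover $1/2\le c/r\le2$. With higher stakes, one companion can already do harm.

**Example 2 (A harmful companion).** Let $c=10$, $r=1$, $\alpha=36$, $\beta=2$ and $\vartheta=1-\varepsilon$.

A lone agent never quits at her first abuse. She quits at her second exactly when it falls within the first five rounds. Quitting at the $F$-th abuse requires $F$ abuses within $11F$ rounds, which has probability at most $(11e\varepsilon)^F$. Hence $p_1=10\varepsilon^2+O(\varepsilon^3)$.

In a pair, two abuses within five rounds still force an exit when the other agent has stayed. We check this by induction on the number $x\le3$ of successes. At round $x+2$, the silence of the other agent means at most one abuse in $x+1$ rounds, which has likelihood $\theta^x(\theta+(x+1)(1-\theta))$. With $a=36+2x$, the posterior mixes $\mathrm{Beta}(a+1,4)$ and $\mathrm{Beta}(a,5)$ in the proportion $a:4(x+1)$. The expected payoff therefore has the sign of
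$$a(a-39)+4(x+1)(a-50),$$
which equals $-164,-134,-80,-2$ for $x=0,1,2,3$.

There is also a new way to quit. If the other agent is abused in rounds 1 and 2, then an agent with three successes has posterior $\mathrm{Beta}(39,4)$ and leaves. So $p_2\ge11\varepsilon^2-O(\varepsilon^3)$, and $p_2>p_1$ for all small $\varepsilon>0$. ♣

### 4.4 Networks without transitivity

If an agent cannot see what her neighbours saw, their silence can itself be bad news.

**Theorem 10 (Collapse of trust).** *Fix $c$, $r$ and $\varepsilon\in(0,1-\theta_c)$. For every sufficiently large attainable value of $k$, there are a finite directed acyclic network and a Beta prior of optimism $k$ with the following property. For every $\vartheta\in[\theta_c+\varepsilon,1]$, with probability at least $1-\varepsilon$, a fraction at least $1-\varepsilon$ of the agents has quit by round $K+4$. For $\vartheta=1$ this happens with probability one.*

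With the same prior and the same $\vartheta$, the quitting probability on any transitive network is exponentially small in $k$, by Theorem 4.

The logical core of the construction is a majority decision that is reinterpreted by many observers who know one of its inputs. This mechanism appears in Sugano [13, §3] for one-shot decisions with two states. Here it has to be realised by long-lived agents whose only signal is the time of their exit.

## 5 Discussion

### 5.1 General conclusions

A lone agent who quits by mistake typically does so after a long stretch of mildly bad luck. In a large group the first to quit is somebody with a short and severe run. Her exit cancels everybody's optimism at a time when the others have little experience of their own. Those whose short record is slightly negative then follow her.

The silence of the majority counteracts this only if a break-even institution would already have lost clients. That happens at time $s_\kappa k$, which reaches the earliest possible exit time at $\kappa=\kappa_c$. When crowds do harm at all, the most harmful ones are therefore just below the size at which they become protective.

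### 5.2 Reflection and context

These results are compatible with the principle that information helps a Bayesian decision on average over the prior. As in [10], we measure performance at a fixed trustworthiness, which is the relevant view for a given institution. The harm in Theorem 7 does not need a mistaken prior, since it also occurs when the prior concentrates on the true value.

Theorem 10 is different in this respect. Its prior is chosen after the network and is strongly concentrated near $\theta_c$, so the true value lies far in its tail.

### 5.3 Future work

At $\kappa=\kappa_c$ we have only an upper bound on $p_N$. We also do not know whether a collapse can occur on undirected networks, or for a prior fixed in advance.

## A Appendix: Proofs of results

We repeatedly use the fact that multiplying a likelihood by a nondecreasing function of $\theta$ cannot lower the posterior mean. We also use the Chernoff bounds
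$$\mathbb P_\theta(Z_t\ge k)\le e^{-kI_\theta(t/k)},\qquad \mathbb P_\vartheta(Z_t\ge0)\le e^{-tD}. \tag{4}$$
The first holds for $t\ge k>0$ and $\theta\ge\theta_c(1-k/t)$, and the second for $\vartheta>\theta_c$. By Stirling's formula, when $t/k$ converges to a finite limit greater than $1$, the first is attained up to a factor $e^{o(k)}$. The second is attained up to a factor $e^{o(t)}$. Both statements remain true if the level is raised by $2$.

### A.1 Proof of Lemma 1 (Benchmarks)

The first claim is Lundberg's argument (see [9]). By (1), $e^{\gamma Z_t}$ is a martingale. It is bounded up to the quitting time $\tau$ and tends to $0$ on $\{\tau=\infty\}$. Hence $\mathbb E_\vartheta[e^{\gamma Z_\tau};\tau<\infty]=1$, and $k<Z_\tau\le k+1$ gives the bounds.

Solving (1) for $1-\vartheta$ and using $1-\theta_c=\rho/(1+\rho)$ gives
$$e^{-\Delta}=e^{-\gamma/2}\,\frac{h(\rho\gamma/2)}{h((1+\rho)\gamma/2)},\qquad h(x):=\frac{\sinh x}{x}.$$
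Since $h$ is increasing, $\gamma\le2\Delta$. Since $h(x)=1+O(x^2)$, we get $\Delta=\gamma/2+O(\gamma^2)$ as $\vartheta\downarrow\theta_c$.

Agents who share all rewards quit when $\sum_iZ_{i,t}>k$. This sum is a lone agent's walk inspected only every $N$ steps. ∎

### A.2 Proof of Lemma 2 (Shape of the likelihood)

*Factorisation.* We use induction on $t$, for all agents at once. The cut-off structure is as in [10, 12].

Fix a possible record of the decisions made up to round $t-1$ by $i$ and by the agents she observes. By transitivity it contains everything that any of these agents has seen of others. By the induction hypothesis, the likelihood of such an agent $j$ at a round $m<t$ is $\theta^{S_{j,m}}(1-\theta)^{m-S_{j,m}}$ times a function determined by the earlier part of the record. So she stays exactly when $S_{j,m}\ge b_{j,m}$, for a cut-off determined by that part.

Going through the rounds in order, we see that the record occurs if and only if each agent's own outcomes satisfy her cut-off conditions. Independence gives the product.

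*Regularity.* Each $A_j$ is a nonempty event of the form
$$A=\{S_m\ge b_m\text{ for all }m\le n,\ \ S_n\le b\}.$$
For an agent who stayed, take $b=n$. For one who quit at round $n$, take $b_n=0$.

For $0\le x\le n$ let $g_n(x):=\mathbb P(S_m\ge b_m\text{ for all }m\le n\mid S_n=x)$, which does not depend on $\theta$. Then
$$g_n(x)=\mathbf 1\{x\ge b_n\}\Big[\frac xn\,g_{n-1}(x-1)+\Big(1-\frac xn\Big)g_{n-1}(x)\Big].$$
By induction $g_n$ is nondecreasing.

It is also log-concave. Liggett [8] proves that if $a_x/\binom mx$ and $a'_x/\binom{m'}x$ are nonnegative log-concave sequences without internal zeros, then so is $(a*a')_x/\binom{m+m'}x$. The bracket above is the case $a_x=\binom{n-1}xg_{n-1}(x)$, $a'=(1,1)$, and truncation preserves log-concavity.

Condition on $A$ and write $S=S_n$ and $y=\theta/(1-\theta)$. The law of $S$ is $\pi_x\propto\binom nxg_n(x)y^x$ on an interval $[x_-,x_+]$. Let $\mu$ and $v$ be its mean and variance. Put $q(x)=g_n(x+1)/g_n(x)$ for $x_-\le x<x_+$, and $q(x_+)=0$. Then
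$$(x+1)\pi_{x+1}=y(n-x)q(x)\pi_x\qquad(x_-\le x\le x_+).$$
Multiplying by $x-\mu$ and summing gives
$$v-\mu=x_-\pi_{x_-}(x_--1-\mu)+y\,\mathrm{Cov}\big((n-S)q(S),S\big).$$

The first term on the right is nonpositive. The function $(n-x)(q(x)-1)$ is nonnegative and nonincreasing for $x<x_+$, and nonpositive at $x_+$. It is therefore nonincreasing, so the covariance above is at most $-v$. Thus $(1+y)v\le\mu$, that is, $v\le(1-\theta)\mu$.

Finally, $\log\mathbb P_\theta(A)=-n\lambda+\log\sum_{x\le b}\binom nxg_n(x)y^x$. The first two $\lambda$-derivatives of $\log y$ are $1/\theta$ and $-(1-\theta)/\theta^2$. Hence
$$\frac{d^2}{d\lambda^2}\log\mathbb P_\theta(A)=\frac{v-(1-\theta)\mu}{\theta^2}\le0.\qquad∎$$

### A.3 Proof of Lemma 3 (Evidence needed to quit)

Put $a=\alpha+S$ and $M=(1-\theta)^{-k-\rho S}G$, normalised so that $M(\theta_c)=1$. The function $M$ is regular. The posterior density is proportional to $\theta^{a-1}(1-\theta)^{\rho a-1}M(\theta)$, where $a\ge1$ and $\rho a\ge\beta\ge1$.

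Since $D/\theta_c=\rho\Delta-\log(\vartheta/\theta_c)$, we have
$$L(\vartheta)/L(\theta_c)=e^{-k\Delta-DS/\theta_c}M(\vartheta).$$
So we must show that $\ell:=\log M(\vartheta)\le4$, and we may assume $\ell>0$.

Use the coordinate $x=\log\frac{1-\theta_c}{1-\theta}$, a translate of $\lambda$. In it $\theta_c$ corresponds to $0$ and $\vartheta$ to $\Delta$. Let
$$V(x):=\rho ax-a\log(\theta/\theta_c),\qquad\text{so that}\qquad V'(x)=\frac{a(\theta-\theta_c)}{\theta\theta_c}.$$
The function $V$ is convex, has its minimum $0$ at $x=0$, and tends to infinity at both ends of its domain. Put $v=V(\Delta)>0$.

The posterior density of $x$ is proportional to $f=Me^{-V}\theta_c/\theta$. This function is log-concave because $a\ge1$, and $f(0)=1$. The decision to quit can be written in either of the forms
$$\int V'e^{-V}M\,dx<0,\qquad\int(1-e^{-x})f\,dx<0. \tag{5}$$
A concave function lies above its chord over $[0,\Delta]$, and below the extension of that chord to $x<0$. We apply this first to $\log M$ and then to $\log f$.

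*First bound.* For $x<0$ we have $M\le1$. On $[0,\Delta]$ we have $M\ge1+\ell x/\Delta\ge1+\ell V/v$, by convexity of $V$. Dropping the positive contribution of $x>\Delta$ from the first integral in (5) gives
$$0>-1+\int_0^v\Big(1+\frac{\ell w}{v}\Big)e^{-w}dw=e^{-v}\Big(\ell\,\frac{e^v-1-v}{v}-1\Big).$$
Hence $\ell v<2$.

*Second bound.* Let $\omega=\Delta^{-1}\log f(\Delta)$. If $\omega>1$, the second integral in (5) gives
$$0>\int_{-\infty}^{\Delta}(1-e^{-x})e^{\omega x}dx=e^{\omega\Delta}\Big(\frac1\omega-\frac{e^{-\Delta}}{\omega-1}\Big).$$
So $\omega<1/(1-e^{-\Delta})$, and this also holds if $\omega\le1$. Therefore $\omega\Delta\le1+\Delta$, which means
$$\ell\le1+v+\Delta+\log(\vartheta/\theta_c).$$

With $\varphi(z)=z-1-\log z$ we have $v=a\varphi(\vartheta/\theta_c)+\rho a\varphi(e^{-\Delta})$, because the linear terms cancel. Since $\varphi(z)\ge\max\{0,|\log z|-1\}$, it follows that $\Delta+\log(\vartheta/\theta_c)\le v+2$.

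Combining the two bounds gives $\ell\le3+2v<3+4/\ell$. Hence $\ell<4$. ∎

### A.4 Proof of Theorem 4 (Square-root law)

The information sets at which agent $i$ quits are disjoint events whose union is $\{\tau_i<\infty\}$. By Lemma 2 and by Lemma 3 with $S=0$, each has $\mathbb P_\vartheta$-probability at most $e^{4-k\Delta}$ times its $\mathbb P_c$-probability. Summing gives the first inequality. By Lemma 1, $e^{-k\Delta}\le e^{-\gamma k/2}\le p_1^{k/(2k+2)}$. ∎

### A.5 Proof of Lemma 5 (The first exit)

(a) While nobody has quit, an agent's likelihood after round $t$ is $\theta^{S_t}(1-\theta)^{F_t}Q_{t-1}^{N-1}$. By the cut-off structure, $\{\sigma>t-1\}$ is an increasing event, so $Q_{t-1}$ is nondecreasing in $\theta$. Hence she stays whenever $Z_t\le k$.

(b) By (a), $Q_t=1$ for $t<K$. At round $K$ the agent therefore acts as if alone, and quits exactly when all her outcomes were abuses.

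Let $b_t$ be the least value of $S_t$ compatible with $\sigma>t$. Suppose an agent stays at round $t-1$ with $b_{t-1}$ successes and then has another success. Her likelihood is multiplied by $\theta(Q_{t-1}/Q_{t-2})^{N-1}$, where $Q_{-1}:=1$. The ratio
$$Q_{t-1}/Q_{t-2}=\mathbb P_\theta(S_{t-1}\ge b_{t-1}\mid\sigma>t-2)$$
is nondecreasing in $\theta$, because the conditional laws of $S_{t-1}$ form an exponential family. So she stays at round $t$, and so does any active agent with more successes.

Consequently each round $t$ is of one of two kinds. Either no exit is possible and $b_t=b_{t-1}$, or exactly the active agents with $S_t=b_{t-1}$ quit and $b_t=b_{t-1}+1$. The rounds of the second kind are $t_0,t_1,\dots$, and (b) follows.

(c) Put $f_x:=\mathbb P_\theta(\sigma=t_x)=w_x\theta^x(1-\theta)^{t_x-x}$. Here $w_x$ counts the sequences of success times $n_1<\dots<n_x$ with $n_l\le t_{l-1}$ for all $l$. Thus $w_x\le t_xw_{x-1}$. Since $t_x-x$ is nondecreasing, $f_x\le t_xf_{x-1}$. Therefore
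$$\mathbb P_\theta(\sigma_1=T=t_x)\le t_xf_{x-1}(1-f_{x-1})^{N-1}\le t_x/N.\qquad∎$$

### A.6 Proof of Lemma 6 (Early silence is weak)

We have $I>\kappa$ on $[1,s]$. By continuity there is a $\theta_0\in(\theta_c(1-1/s),\theta_c)$ with $\min_{[1,s]}I_{\theta_0}>\kappa$. Lemma 5(a), the bound (4) and the monotonicity of $Q_n$ give an $\eta>0$ such that, for large $k$,
$$N(1-Q_n(\theta))\le e^{-\eta k}\qquad\text{for all }\theta\ge\theta_0 .$$
This proves the first claim.

The logarithmic $\lambda$-derivative of the probability of any outcome string of length $m$ is at least $-m$. Hence $dQ_m/d\lambda\le m(1-Q_m)$. For large $k$ and $\theta\ge\theta_0$ it follows that
$$\frac d{d\lambda}\log Q_m^{N'}\le2ne^{-\eta k}\le1.$$
So $H:=(1-\theta)^{F-\rho S-k-1}Q_m^{N'}$ is nonincreasing on $[\theta_0,1)$.

Let $a=\alpha+S$ and $\Theta\sim\mathrm{Beta}(a,\rho a)$, which has mean $\theta_c$. The agent's expected payoff has the sign of
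$$\begin{aligned}\mathbb E[(\Theta-\theta_c)(1-\Theta)H(\Theta)]&\le H(\theta_c)\,\mathbb E[(\Theta-\theta_c)(1-\Theta);\Theta\ge\theta_0]\\&\le H(\theta_c)\big(\mathbb P(\Theta<\theta_0)-\mathrm{Var}\,\Theta\big).\end{aligned}$$
The variance is of exact order $1/a$. The probability is $O(a^{-2})$, by Markov's inequality for the fourth central moment. Since $a\ge k/\rho\to\infty$, the payoff is negative for large $k$, uniformly in $S$, $F$, $m$ and $N'$. ∎

### A.7 Proof of Theorem 7 (Quitting probability in a crowd)

Let $\kappa\le\kappa_c$. The expressions minimised in $R_1$ and $R_2$ increase for $s\ge s_\kappa$. By (3), therefore,
$$R_1=\min_{1\le s\le s_\kappa}I_\vartheta(s),\qquad R_2=\min_{1\le s\le s_\kappa}\{I_\vartheta(s)+sD-\kappa\}. \tag{6}$$

*Lower bound on $p_N$ for $\kappa<\kappa_c$.* Fix $s\in(1,s_\kappa)$ and let $n=\lfloor sk\rfloor$. By Lemma 6, $Q_n(\vartheta)^N\to1$ and
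$$\mathbb P_\vartheta(\sigma\le n)\ge\mathbb P_\vartheta(Z_n\ge k+2)=e^{-kI_\vartheta(s)+o(k)}.$$
Agent 1 quits if $\sigma_1\le n$ and all other $\sigma_j$ exceed $n$. Hence $p_N\ge e^{-kI_\vartheta(s)+o(k)}$. This suffices when $\kappa=0$, as then $R_1\le R_2$.

For $\kappa>0$, suppose that exactly one $j\ne1$ has $\sigma_j\le n$, say $\sigma_j=m$, and that $Z_{1,m+1}\ge2$. If $\sigma_1\le m$, agent 1 is among the first to quit. Otherwise, by Lemma 5(a,b), her likelihood after round $m+1$ is proportional to $\theta^S(1-\theta)^FQ_m^{N-2}$ with $F-\rho S>k+2$. She then quits by Lemma 6.

Uniformly in $K\le m\le n$ we have $\mathbb P_\vartheta(Z_{1,m+1}\ge2)\ge e^{-nD-o(k)}$. By independence,
$$p_N\ge(N-1)\,e^{-k[I_\vartheta(s)+sD]+o(k)}.$$
Optimising over $s$ and using (6) and continuity gives $p_N\ge e^{-kR(\kappa)+o(k)}$.

*Upper bound on $p_N$ for $\kappa\le\kappa_c$.* Write $\lesssim$ for an inequality up to a factor $e^{o(k)}$. If $\kappa<\kappa_c$, take $s$ and $n$ as above. If $\kappa=\kappa_c$, take $s=1$ and $n=K$. Call the first exit *early* if $T\le n$ and *late* if $n<T<\infty$.

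An agent $j$ who quits at time $T$ satisfies
$$S_{j,T}\ge\theta_c(\min(T,n)-k-3). \tag{7}$$
For $\kappa=\kappa_c$ this is trivial. Otherwise Lemma 6 shows that her walk was below $k+2$ at round $\min(T-1,n)$, which gives (7).

For $t>n$, Lemma 3, Lemma 5(c) and (7) give
$$\mathbb P_\vartheta(\sigma_1=T=t)\le e^4\,\frac tN\,e^{-k\Delta-(n-k-3)D}.$$
The same probability is at most $e^{-tD}$, by Lemma 5(a) and (4). Using the first bound for $t\le k^2$ and the second for $t>k^2$, we obtain
$$\mathbb P_\vartheta(n<\sigma_1=T<\infty)\lesssim e^{-k[\kappa+\Delta+(s-1)D]}. \tag{8}$$

Let $T'=\min_{j\ne1}\sigma_j$. It equals $T$ on the independent event $\{\sigma_1=\infty\}$, whose probability is at least $1-p_1\to1$. Summing (8) over the agents therefore gives
$$\mathbb P_\vartheta(n<T'<\infty)\lesssim e^{-k[\Delta+(s-1)D]}. \tag{9}$$

We split $\{\tau_1<\infty\}$ into three cases.

(i) *$\tau_1=T$.* By (4), early exits contribute at most $\sum_{t=K}^ne^{-kI_\vartheta(t/k)}$. Late exits are bounded by (8).

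(ii) *$\tau_1>T$ and $Z_{1,\tau_1}\ge0$.* Here $T=T'$. The event that $Z_{1,m}\ge0$ for some $m>t$ is independent of $T'$ and has probability $O(e^{-tD})$. By (4) and (9), this case has probability
$$\lesssim\sum_{t=K}^nNe^{-kI_\vartheta(t/k)-tD}+e^{-k[\Delta+(2s-1)D]}. \tag{10}$$

(iii) *$\tau_1>T$ and $Z_{1,\tau_1}<0$.* Agent 1 knows $T$ when she quits, and she has had more than $\theta_cT$ successes. By Lemma 5(b), her likelihood contains the factor $\theta^{S_{j,T}}(1-\theta)^{F_{j,T}}$ of a first quitter $j$. All remaining factors are regular by Lemma 2, whatever has happened since. By (7), Lemma 3 therefore applies with
$$S\ge\theta_c(2\min(T,n)-k-3).$$
The histories with $T=t\le n$ have $\mathbb P_c$-probability at most $Ne^{-kI(t/k)}$. By (3), their $\mathbb P_\vartheta$-probability is
$$\lesssim Ne^{-kI(t/k)-k\Delta-(2t-k)D}=Ne^{-kI_\vartheta(t/k)-tD}.$$
The late histories have $\mathbb P_c$-probability at most $1$. So (10) bounds this case too.

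By (6), all early contributions are $\lesssim e^{-kR(\kappa)}$. The late exponents are $\kappa+\Delta+(s-1)D$ and $\Delta+(2s-1)D$. At $s=s_\kappa$ they are at least $R_1$ and $R_2$ respectively, and for $\kappa=0$ they tend to infinity with $s$. This proves (b), and letting $s\uparrow s_\kappa$ completes (a).

*The case $\kappa>\kappa_c$.* Agent 1 quits at round $K$ with probability $(1-\vartheta)^K$. If she quits later, she knows the number $Y$ of others who quit at round $K$. Under $\mathbb P_\theta$ this number is binomial with parameters $N-1$ and $(1-\theta)^K$.

Put $y=\frac12(N-1)(1-\theta_c)^K$, which grows at least exponentially in $k$. By Lemmas 2 and 3,
$$\mathbb P_\vartheta(K<\tau_1<\infty)\le\mathbb P_\vartheta(Y\ge y)+e^4\,\mathbb P_c(Y<y).$$
Since $\mathbb E_\vartheta Y=o(y)$ and $\mathbb E_cY=2y$, Chernoff's inequalities bound the right-hand side by $2^{-y}+e^{4-y/4}$ for large $k$. This is $o((1-\vartheta)^K)$. ∎

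### A.8 Proof of Corollary 8 (The worst group size)

Theorem 7 with $N=1$ and Lemma 1 show that $R_1(0)=\gamma$. Hence $R_1\ge\gamma$. Also $R_2\ge\Delta+D$ and $-\log(1-\vartheta)>\gamma$. Every sequence of group sizes has a subsequence satisfying (2), so Theorem 7 gives
$$\sup_Np_N\le e^{-k\min\{\gamma,\Delta+D\}+o(k)}.$$

Conversely, $N=1$ attains the rate $\gamma$. Taking $s=1$ shows that $R_2(\kappa)\le\kappa_c-\kappa+\Delta+D$, and we let $\kappa\uparrow\kappa_c$.

Finally, as $\vartheta\downarrow\theta_c$ we have $D=O(\Delta^2)$ and $\gamma/\Delta\to2$. ∎

### A.9 Proof of Proposition 9 (Time to quit)

Let $s^*$ be the claimed limit. On $[1,\theta_c/(\theta_c-\vartheta)]$ the function $I_\vartheta$ decreases strictly to $0$ and is smaller than $I$. Hence $s^*<s_\kappa$.

For $s<s^*$, Lemma 5(a), the bound (4) and a union bound give $\mathbb P_\vartheta(T\le sk)\to0$.

Now take $s$ slightly above $s^*$ and $n=\lfloor sk\rfloor$. With probability tending to one, some agent has $Z_n\ge k+2$. For $\kappa>0$ this follows from $I_\vartheta(s)<\kappa$, and for $\kappa=0$ from the law of large numbers. Then $T\le n$ by Lemma 6.

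Also with probability tending to one, $Z_{1,t}\ge2$ for all $t\ge K$, since the walk has positive drift. On these two events, Lemmas 5 and 6 show that $\tau_1\le T+1$. ∎

### A.10 Proof of Theorem 10 (Collapse of trust)

*Step 1: an ideal circuit.* Take independent fair signs $\chi_e$, with $+$ meaning bad news:

- one sign $\chi_0$ of weight $4$;
- signs $\chi_l$ of weight $1$, for $1\le l\le5$;
- signs $\chi_{lj}$ and $\chi'_{lj}$ of weight $3$, for $1\le l\le5$ and $1\le j\le50$.

Write $w_e$ for the weights and $W=\sum_ew_e\chi_e$, so that $|W|\le1509$. Each node of the circuit outputs the sign of the conditional expectation of $W$ given its inputs. There are four layers.

1. One *reporter* for each sign, who sees that sign.
2. One *relay* for each of $\chi_0,\dots,\chi_5$, who sees its reporter. Also one *judge* for each $(l,j)$, who sees the reporters of $\chi_l$, $\chi_{lj}$ and $\chi'_{lj}$.
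3. One *analyst* for each $(l,j)$, who sees the relays of $\chi_0$ and $\chi_l$ and the judge $(l,j)$.
4. The *public*, each member of which sees all analysts.

Reporters and relays copy their input, and a judge outputs the majority $h$ of her three inputs. An analyst's conditional expectation is $4\chi_0+3h$ if $h=\chi_l$, and $4\chi_0+5h$ otherwise. None of these conditional expectations vanishes.

Let $B$ be the event that all analysts output $-$. It contains the configuration in which all signs are $-$. It also contains the event
$$C=\{\chi_0=-,\ \chi_1=\dots=\chi_5=+\},$$
for which $\mathbb E[W;C]=2^{-6}$. Given any other value of $(\chi_0,\dots,\chi_5)$, some $50$ analysts independently output $+$ with probability at least $1/4$ each. Hence
$$\mathbb E[W;B]\ge2^{-6}-1509\,(3/4)^{50}>0 .$$
So the public outputs $+$ when all analysts output $-$.

*Step 2: the network and the prior.* Replace the nodes by agents. An agent in layer $d$ has the *key round* $K+d$, and quitting in that round stands for the output $+$. Call the agents in layers 1–3 *intermediaries*. Their number is an absolute constant.

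Put $q=(1-\theta_c)^K$ and $n_0=\lceil k/q\rceil$. Reporter $e$ observes her own set of $n_e=w_e^2n_0$ *sources*, who observe nobody. Take the public large enough to make up a fraction at least $1-\varepsilon$ of all agents.

Let $H=K+4$ and $Z^{\rm tot}=\sum_iZ_{i,H}$. Given all $NH$ outcomes, the expected payoff of trusting is $c(k-Z^{\rm tot})/(\alpha+\beta+NH)$. Up to round $H$, an agent therefore quits exactly when her conditional expectation of $Z^{\rm tot}$ exceeds $k$.

Replacing $(\alpha,\beta)$ by $(\alpha+cm,\beta+rm)$ leaves $k$ unchanged. As $m\to\infty$, the prior predictive law on the finite space of outcomes converges to $\mathbb P_c$, which has full support. We can thus choose $m$ so that, for every nonempty information event $E$, with $z:=\mathbb E_c[Z^{\rm tot}\mid E]$,
$$\text{the agent quits if }z>k+1\text{ and stays if }z<k-1. \tag{11}$$
Only (11) is used from here on, and all limits are for $k\to\infty$.

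*Step 3: no premature exits.* Let $\mathcal G$ be the event that every intermediary has $Z_t\le k/2$ for all $t\le H$. By Hoeffding's inequality, $\mathbb P_\theta(\mathcal G^c)$ is exponentially small in $k$, uniformly in $\theta\ge\theta_c$. We claim that, for large $k$, no intermediary quits before her key round on $\mathcal G$.

Sources cannot quit before round $K$, and information advances by one layer per round. Before her key round, an intermediary's information therefore depends only on the outcomes of intermediaries.

By induction on the round, the event that she has seen no exit contains $\mathcal G$. This event is independent of her own outcomes, because the network is acyclic. Conditioning on it changes the mean of the other intermediaries' walks by $O(k\,\mathbb P_c(\mathcal G^c))=o(1)$. On $\mathcal G$ she thus has $z\le k/2+o(1)$, and she stays by (11).

*Step 4: the agents follow the circuit.* Let $Y_e$ be the number of reporter $e$'s sources who quit at round $K$. Given which of them do so, the $\mathbb P_c$-conditional mean of the sum of their walks at time $H$ is
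$$\xi_e=\frac{K(Y_e-n_eq)}{1-q}.$$
Put $\Lambda=K\sqrt{2n_0q/(\pi(1-q))}$, which is of order $k^{3/2}$. Under $\mathbb P_c$ the variables $\xi_e/\Lambda$ are independent and bounded in $L^2$. They converge to centred normal variables with mean absolute value $w_e$. Let $\chi_e=+$ if $\xi_e>0$, and $\chi_e=-$ otherwise. These signs are asymptotically fair, and $\mathbb E_c[\xi_e/\Lambda\mid\chi_e]\to w_e\chi_e$.

At her key round, an agent's information is determined by which sources quit at round $K$, by the intermediaries' outcomes and by her own. Hence
$$z=\mathbb E_c\Big[\sum_e\xi_e\,\Big|\,E\Big]+O(k). \tag{12}$$
For reporter $e$ this equals $\xi_e+O(k)$. If she is still active, she outputs $\chi_e$ unless $|\xi_e|\le C_0k$, for a constant $C_0$. That exception has $\mathbb P_c$-probability $o(1)$.

We proceed by induction through the layers. Suppose that, with $\mathbb P_c$-probability $1-o(1)$, the previous layer has no premature exit and outputs its ideal values. Fix an input pattern that is possible in the ideal circuit. For the public, consider only the pattern $B$.

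The event that the agent sees this pattern, with no premature exit, differs from the corresponding ideal event by a set of probability $o(1)$. By (12) and the $L^2$ bound, $z/\Lambda$ converges to the ideal conditional expectation of $W$, uniformly in her own outcomes. This limit is nonzero and $\Lambda/k\to\infty$. For large $k$, (11) therefore forces an active agent to give the ideal response *whenever* she sees this pattern. Together with Step 3, this completes the induction.

*Step 5: conclusion.* The responses found in Step 4 are decision rules, so they apply whatever the true trustworthiness is. Let $\vartheta\ge\theta_c+\varepsilon$. By Markov's inequality,
$$\mathbb P_\vartheta(Y_e>n_eq/2)\le2\Big(\frac{1-\vartheta}{1-\theta_c}\Big)^K .$$
So the event that $\mathcal G$ holds and $Y_e\le n_eq/2$ for all $e$ has probability tending to one, uniformly in $\vartheta$. For $\vartheta=1$ it is certain.

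On this event $\xi_e\le-Kk/2$ for every $e$, so all reporters stay through their key round. The relays, judges and analysts then do the same. Every member of the public who is still active sees the pattern $B$, and quits at round $K+4$. ∎
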